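# How Many Posterior Samples Does Information-Directed Sampling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling acts on one posterior sample per period. Information-directed sampling (IDS) uses the whole posterior and can incur far less regret. We determine what can be achieved in between. Consider bandit problems with $K$ actions and variance-based information ratio at most $\lambda$, and policies that see the model only through $M$ fresh posterior samples per period. Up to logarithmic factors, the best regret guarantee of the form $\sqrt{\Gamma T}$ that holds at every horizon $T$ has

$$\Gamma=\min\left\{K,\ \lambda\left(1+\frac{K^{3/2}}{M}\right)\right\}.$$

Thus $\lambda\sqrt K$ samples are no better in the worst case than one, and about $K^{3/2}$ are necessary and sufficient to recover the guarantee of IDS. The upper bound is attained by an algorithm that compares samples sharing an optimal action and runs in nearly linear time.

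## 1 Introduction

In a bandit problem with dependent arms, an action can be worth taking because of what it reveals about other actions. Russo and Van Roy [1] designed information-directed sampling to recognize such actions. If the ratio between squared regret and information about the optimal action can always be held below $\lambda$, the regret of IDS is of order at most $\sqrt{\lambda T\log K}$. The general guarantee for Thompson sampling has $K$ in place of $\lambda$, and the difference can be very large.

The two methods also ask for different things. Thompson sampling needs one draw from the posterior, whereas IDS needs integrals that are rarely available in closed form. Algorithms 4 and 6 of [1] therefore estimate these integrals from $M$ posterior samples. The result is a decision rule that can be attached to any sampler and needs no description of the prior or its support.

This suggests treating posterior samples as a resource. How much of the advantage of IDS can *any* such rule obtain from $M$ of them? It is not clear that a moderate number suffices, since a fixed estimation error in each period could produce linear regret. Nor is it clear that many are needed, since $O(\log K)$ samples estimate all $K$ posterior means to constant accuracy.

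We answer the question up to logarithmic factors, jointly in $K$, $M$ and $\lambda$. The critical number of samples is $K^{3/2}$. One factor of $\sqrt K$ comes from the birthday problem: evidence that an action is informative about the optimum comes from pairs of samples that agree on the optimum. The factor of $K$ counts the actions whose uncertainty might be mistaken for useful information.

The upper bound comes from a new algorithm, *collision-directed sampling*. The lower bound applies to every rule, with unlimited computation and full access to past actions and rewards.

## 2 Literature review

The information ratio was introduced in [2]. IDS, its variance-based form and its sample-based implementations are from [1], whose regret bounds assume exact posterior integrals. Hao, Lattimore and Deng [3] likewise analyze exact IDS and run a sample-based approximation. Both papers use 10,000 samples in their experiments. Approximations of IDS have also been developed for reinforcement learning [4], and recent work treats causal bandits [5] and simulator-based design [6]. We know of no earlier work that determines the optimal trade-off between samples and regret.

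The closest formulation is that of Simchowitz et al. [7]. They define policies that apply an arbitrary function to several posterior samples, and they bound the sensitivity of such policies to a misspecified prior. We use their class, enlarged to allow dependence on the history. The last step of our lower bound is a coupling of the kind they use.

Lattimore and György [8] and Foster et al. [9] use minimax duality to convert bounds on the information ratio into algorithms that need no prior. Those algorithms optimize over the model class, which our policies do not know. We borrow the duality argument for the analysis only. An additive trade-off between reward and information, like the one we use, appears in [10] and is related to the tunable IDS of [1, Section 9.3]. Using confidence intervals solely to analyze a posterior-sampling method follows [11].

Collision statistics, and their $\sqrt K$ sample size, are classical in distribution testing [12, 13]. So is the difficulty that frequent outcomes can mask rare ones [14]. Our lower bound adapts the hide-and-seek argument of Shamir [15], by which a short message about many independent coordinates says little about most of them. Here the message is the sequence of actions, and it is short because the policy has low regret.

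## 3 Problem formulation

There are $K\ge2$ actions and $T\ge 2$ periods. The vector of mean rewards $\theta$ is drawn from a prior on a Borel set $\Theta\subset[0,1]^K$. Given $\theta$, the reward vectors $R_t\in[0,1]^K$ are iid with mean $\theta$. In period $t$ the agent selects $A_t$ and observes $R_{t,A_t}$. The history of earlier actions and rewards is $\mathcal F_t$. Let $a^*(\theta)$ be the smallest maximizer of $\theta_a$, let $A^*=a^*(\theta)$, and set

$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{t=1}^T(\theta_{A^*}-\theta_{A_t}).$$

For a distribution $p$ on $\Theta$, define

$$\Delta_p(a)=\mathbb E_p[\theta_{A^*}-\theta_a],\qquad v_p(a)=\mathrm{Var}_p\big(\mathbb E_p[\theta_a\mid A^*]\big),$$

and extend both linearly to distributions $\pi$ over actions. A problem has **ratio at most $\lambda$** if, for every $p$ on $\Theta$, some $\pi$ satisfies $\Delta_p(\pi)^2\le\lambda v_p(\pi)$. This is the variance-based information ratio of [1, Section 6.3].

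We recall the following from [2] and from Corollary 1 and the proof of Proposition 7 in [1]. The ratio is at most $d$ if $\Theta$ lies in a $d$-dimensional subspace, so we take $1\le\lambda\le K$. Exact variance-based IDS has expected regret at most $\sqrt{\lambda H(A^*)T/2}$, where $H(A^*)\le\log K$ is the entropy of $A^*$. Thompson sampling has expected regret at most $\sqrt{KH(A^*)T/2}$.

An **$M$-sample policy** receives, in each period, $M$ fresh independent draws from $\mathbb P(\theta\in\cdot\mid\mathcal F_t)$. It selects $A_t$ by a possibly randomized rule that depends on these draws and on $\mathcal F_t$. The rule may depend on $K,M,T$ and $\lambda$, but not on the prior or on $\Theta$. Draws from earlier periods are not retained. Thompson sampling and the sample-based implementations in [1] all operate this way.

**Further notation.** We write $\mathbb P_t$, $\mathbb E_t$, $\mathrm{Var}_t$ and $H_t$ for posterior quantities, and $\mu_t=\mathbb E_t[\theta]$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. Throughout,

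$$L=\log(KMT),\qquad \Gamma=\min\{K,\ \lambda(1+K^{3/2}/M)\}.$$

## 4 Algorithm design principles

### 4.1 Motivation

The natural estimate of $v_p(a)$ is its value under the empirical distribution of the samples. This estimate gives credit to irrelevant uncertainty.

**Example 1 (an irrelevant action).** Suppose $\theta_a$ has posterior variance $s^2$ and is independent of $A^*$, so that $v_p(a)=0$. If the samples exhibit $k$ distinct optimal actions, the natural estimate has conditional mean $(k-1)s^2/M$.

The bias comes from multiplying each sample by itself. We can remove it by multiplying only distinct samples with the same optimal action, which we call a *collision*. What remains is a fluctuation of order $\sqrt k\,s^2/M$. However, this discards every sample that collides with no other.

**Example 2 (rare, valuable candidates).** Suppose half the actions are each optimal with probability much smaller than $1/M$, and yield a high reward when they are. Together they may account for most of the regret, although almost none of their samples collide.

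Our remedy is to transfer the weight of isolated samples to colliding ones. This changes the distribution whose information is being measured. The change is acceptable because the ratio is bounded for *every* distribution on $\Theta$, provided the transfer does not substantially lower the optimal reward. To ensure this, we perform it separately above each of logarithmically many reward thresholds.

### 4.2 Collision-directed sampling

Define the *level* of a parameter by $z(\theta)=\lfloor T\max_a\theta_a\rfloor$, and let $m=\lfloor M/2\rfloor$.

**Algorithm 1** (one period, with parameter $\eta>0$)

1. Use $m$ samples as a pilot. Let $\hat\mu$ be their mean, and let $z_0$ be the $\lceil m/5\rceil$-th largest of their levels.
2. Let $U$ consist of $z_0$ and the thresholds $u_s=2^s(\lceil z_0/2^s\rceil+1)$ for $s=0,\dots,\lceil\log_2T\rceil$.
3. Take $m$ further samples $\theta^1,\dots,\theta^m$ and put $X^i=\theta^i-\hat\mu$.
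4. For each $u\in U$, let $I_j=\{i:z(\theta^i)\ge u,\ a^*(\theta^i)=j\}$ and $N_j=|I_j|$. Put $n=\sum_jN_j$ and $n'=\sum_{j:N_j\ge2}N_j$, and compute
$$G_u(a)=\begin{cases}\displaystyle\frac{n}{mn'}\sum_{j:N_j\ge2}\frac1{N_j-1}\sum_{\substack{i,i'\in I_j\\ i\ne i'}}X^i_aX^{i'}_a&\text{if }n'>0,\\[3ex]\displaystyle\frac1m\sum_j\sum_{i\in I_j}(X_a^i)^2&\text{if }n'=0.\end{cases}$$
5. Select an action maximizing $\hat\mu_a+\eta\,G(a)$, where $G(a)=\sum_{u\in U}G_u(a)$.

Each sum over ordered pairs is a squared sum minus a sum of squares. A decision therefore takes $O(MK\log T)$ operations.

## 5 Regret bounds

### 5.1 General bound

The first result shows that sampling error contributes no term linear in $T$. It is proved in Appendix A.

**Proposition 1.** *There is an absolute constant $C$ such that, if $M\ge CL$ and the problem has ratio at most $\lambda$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{8\lambda T}{\eta}+C\eta\left(L^2+\frac{K^{3/2}L^4}{M}\right)+CL^{3/2}\sqrt{\frac{KT}{M}}+C.$$

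**Corollary 1.** *For all $K,M,T,\lambda$, there is an $M$-sample policy with*

$$\mathbb E[\mathrm{Regret}(T)]\lesssim L^2\sqrt{\Gamma T}$$

*on every problem with ratio at most $\lambda$.*

*Proof.* If $\Gamma=K$ or $M<CL$, then $\Gamma\gtrsim K/L$ and Thompson sampling suffices. Otherwise use Algorithm 1 with $\eta=L^{-2}\sqrt{\lambda T/(1+K^{3/2}/M)}$. ∎

### 5.2 A matching lower bound

The next result, proved in Appendix B, shows that the coefficient $\Gamma$ cannot be improved beyond logarithmic factors.

**Proposition 2.** *Let $K$ exceed an absolute constant, let $\log^3K\le\lambda\le K$, and let $M\ge1$. There is a horizon $T\le K^2$ at which every $M$-sample policy has*

$$\mathbb E[\mathrm{Regret}(T)]\gtrsim\frac{\sqrt{\Gamma T}}{\log^6K}$$

*on some problem with ratio at most $\lambda$.*

The hard problems have a safe action that is usually optimal, many candidates that are rarely optimal, and many probes that are never optimal. A hidden subset of the probes carries weak signals about the best candidate. Exact IDS can tell which probes these are. A sample-based policy sees too few collisions to do so.

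Suppressing logarithms, the two bounds give three regimes.

| Samples per period | Best guarantee valid at all horizons |
|---|---|
| $M\le\lambda\sqrt K$ | $\sqrt{KT}$, as for Thompson sampling |
| $\lambda\sqrt K\le M\le K^{3/2}$ | $K^{3/4}\sqrt{\lambda T/M}$ |
| $M\ge K^{3/2}$ | $\sqrt{\lambda T}$, as for exact IDS |

The point at which the last regime begins does not depend on $\lambda$.

**Corollary 2.** *Fix $\epsilon>0$ and suppose $\log^3K\le\lambda\le K^{1-\epsilon}$. Up to factors polylogarithmic in $K$, $K^{3/2}$ samples per period are necessary and sufficient to guarantee regret $\sqrt{\lambda T}\,\mathrm{polylog}(KT)$ for all $T$ and all problems with ratio at most $\lambda$.*

*Proof.* Sufficiency is Corollary 1. By Proposition 2, such a guarantee forces $\Gamma\le\lambda\,\mathrm{polylog}K$. For large $K$ this is less than $K$, so $K^{3/2}/M\le\mathrm{polylog}K$. ∎

These results also bear on the ratio defined through the mutual information $g$ between $A^*$ and the next reward. Since $g\ge2v$, the lower bound holds for that ratio as well. For Bernoulli rewards with means in $[1/4,3/4]$ we have $g\le\frac{16}3v$, so the upper bound also carries over in that case.

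## 6 Conclusion

The worst-case guarantee of variance-based IDS can be recovered, up to logarithms, from posterior samples alone. The number required per period is $K^{3/2}$, and we have identified the loss from using any smaller number.

Several questions remain. Our upper bound has logarithmic factors where exact IDS has the entropy of $A^*$, and it does not cover mutual information for general observations. Our lower bound holds at a particular horizon and uses noise-free rewards, as do several examples in [1]. Fewer samples may suffice at much longer horizons, under particular noise models, or for policies that retain old samples.

## 7 Extensions

### 7.1 Problems with fewer unknowns

One factor of $K$ in Proposition 1 arises from estimating each mean reward separately. It can be replaced by a bound on cumulative confidence widths. The algorithm need not know the confidence intervals.

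**Proposition 3.** *In the setting of Proposition 1, suppose there are $\mathcal F_t$-measurable intervals $C_t(a)\subset[0,1]$, of lengths $w_t(a)$, such that $\mathbb P(\theta_a\notin C_t(a))\le(KMT)^{-6}$ and $\sum_tw_t(A_t)^2\le D$ almost surely. Then*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{8\lambda T}{\eta}+C\eta\left(L^2+\frac{KL^3+\sqrt K\,DL^2}{M}\right)+C\sqrt{\frac{LDT}{M}}+C.$$

Thus $K+D\sqrt K$ samples suffice, up to logarithmic factors in the regret. Appendix A proves this form of the result.

### 7.2 An unknown ratio

Algorithm 1 uses $\lambda$ only through $\eta$. If $M\ge\max\{K^{3/2},CL\}$, the choice $\eta=\sqrt T/L^2$ gives regret $O(L^2\lambda\sqrt T)$ without knowledge of $\lambda$.

## A Proof of Propositions 1 and 3

We use the inequalities of Hoeffding, Chernoff and Bernstein, together with three facts. For a finite-valued function $Z$ of $\theta$, put $v_t(Z;a)=\mathrm{Var}_t(\mathbb E_t[\theta_a\mid Z])$.

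**Fact 1.** *For every stopping time $t_0$, on the event $t_0\le T$,*

$$\mathbb E\Big[\sum_{t=t_0}^Tv_t(Z;A_t)\,\Big|\,\mathcal F_{t_0}\Big]\le H_{t_0}(Z)/2.$$

*Proof.* As in [1, Section 6.3], Pinsker's inequality bounds $2v_t(Z;a)$ by the posterior mutual information between $Z$ and $R_{t,a}$. Given $\mathcal F_t$, the action is independent of $(\theta,R_t)$. Hence $2\mathbb E_t[v_t(Z;A_t)]\le H_t(Z)-\mathbb E_t[H_{t+1}(Z)]$, and the sum telescopes. ∎

**Fact 2.** *Among $n$ iid draws from a distribution on $K$ points, let $n'$ count the draws whose value occurs at least twice. With $n_*=\min\{n,n^2/K\}$, we have $\mathbb P(n'<cn_*)\le2e^{-cn_*}$.*

*Proof.* Points of mass at least $1/(2K)$ carry total mass at least $1/2$. Except with probability $e^{-cn}$, at least $n/8$ of the first $\lceil n/2\rceil$ draws land on them. If those draws take fewer than $n/16$ values, then $n'\ge n/16$. Otherwise each remaining draw repeats one of these values, independently, with probability at least $n/(32K)$. Apply Chernoff's bound. ∎

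**Fact 3** ([16, Sections 2.7–2.8]). *If $\chi_j$ are independent and centered, with sub-exponential norms at most $b_j$, then $\mathbb E\exp(s\sum_j\chi_j)\le\exp(Cs^2\sum_jb_j^2)$ for $|s|\le c/\max_jb_j$.*

Put $\varepsilon=(KMT)^{-6}$. If action $a$ has been selected $k$ times, Hoeffding's inequality and a union bound over $k$ give a confidence interval of length $O(\sqrt{L/(k+1)})$ and error probability at most $\varepsilon$. The hypotheses of Proposition 3 therefore always hold with $D\lesssim KL^2$. Proposition 1 follows from Proposition 3, which we now prove.

### Step 1: A consequence of the bounded ratio

Call $(j,x)$ *admissible* if $x$ is the mean of a distribution on $\{\theta\in\Theta:a^*(\theta)=j\}$. Write $\|y\|_\pi^2=\sum_a\pi_ay_a^2$. We claim that for every vector $\hat\mu$ and every $\gamma>0$, some $\pi$ satisfies

$$x_j\le\pi^\top\hat\mu+\frac\lambda\gamma+\gamma\|x-\hat\mu\|_\pi^2\qquad\text{for all admissible }(j,x).\tag{1}$$

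Let $\nu$ be a distribution over finitely many admissible pairs, and let $p$ be the corresponding mixture on $\Theta$. By Jensen's inequality, $v_p(\pi)\le\mathbb E_\nu\|x-\hat\mu\|_\pi^2$. So some $\pi$ has

$$\mathbb E_\nu[x_j-\pi^\top x]=\Delta_p(\pi)\le\sqrt{\lambda v_p(\pi)}\le\frac{\lambda}{2\gamma}+\frac\gamma2\,\mathbb E_\nu\|x-\hat\mu\|_\pi^2.$$

Also $\pi^\top(x-\hat\mu)\le\frac1{2\gamma}+\frac\gamma2\|x-\hat\mu\|_\pi^2$. As $\lambda\ge1$, inequality (1) holds on average under $\nu$. It is affine in $\pi$, so the minimax theorem gives one $\pi$ for any finite set of pairs. Compactness of the simplex gives one for all pairs.

### Step 2: The thresholds

Write $z=z(\theta)$ and $Q_t(u)=\mathbb P_t(z\ge u)$. Call the pilot *good* if

$$\mathbb P_t(z>z_0)\le1/4\qquad\text{and}\qquad Q_t(z_0)\ge1/8.$$

Hoeffding's inequality at the two relevant posterior quantiles shows that this fails with probability at most $2e^{-cm}\le\varepsilon$. For a good pilot, we claim that

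$$\mathbb E_t[z]-\tau\le8\sum_{u\in U}Q_t(u)(u-\tau)_+\qquad\text{for every real }\tau.\tag{2}$$

For $z\ge z_0$, let $u(z)$ be the largest threshold not exceeding $z$. Since $u_0=z_0+1$, $2^s\le u_s-z_0<2^{s+1}$ and $z\le T$, we have $z-z_0\le4(u(z)-z_0)$. Therefore

$$\mathbb E_t[z]-\tau\le z_0-\tau+4\,\mathbb E_t[u(z)-z_0;\,z>z_0].$$

If $\tau\le z_0$, use $z_0-\tau\le8Q_t(z_0)(z_0-\tau)$. If $\tau>z_0$, use $u(z)-z_0\le(u(z)-\tau)_++(\tau-z_0)$ and $\mathbb P_t(z>z_0)\le1/4$. In both cases the right side is at most $8\,\mathbb E_t[(u(z)-\tau)_+;\,z\ge z_0]$, which proves (2).

### Step 3: The largest index is optimistic on average

Condition on $\mathcal F_t$ and the pilot. Take $\pi$ from (1) with $\gamma=\eta/8$, and put $\tau=T(\pi^\top\hat\mu+\lambda/\gamma)$. For $u\in U$ define the label

$$Z_u(\theta)=a^*(\theta)\,\mathbf 1\{z(\theta)\ge u\}\in\{0,\dots,K\}.$$

For a label $j\ge1$ of positive probability, let $x^j=\mathbb E_t[\theta\mid Z_u=j]$. The pair $(j,x^j)$ is admissible and $x^j_j\ge u/T$. By (1),

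$$\|x^j-\hat\mu\|_\pi^2\ge\frac{(u-\tau)_+}{\gamma T}.$$

The same bound holds with $x^j$ replaced by any individual sample in $I_j$.

Given their labels $Z_u(\theta^i)$, the samples are independent, and those in $I_j$ have mean $x^j$. If $n'>0$, the conditional mean of $G_u(a)$ is thus

$$\frac n{mn'}\sum_{j:N_j\ge2}N_j(x^j_a-\hat\mu_a)^2.$$

Whether or not $n'>0$, the conditional mean of $\sum_a\pi_aG_u(a)$ is at least $\frac nm\cdot\frac{(u-\tau)_+}{\gamma T}$.

The mean of $n/m$ is $Q_t(u)$, and the largest index is at least the $\pi$-average of the indices. For a good pilot, (2) shows that the largest index has mean at least

$$\pi^\top\hat\mu+\frac{\mathbb E_t[z]-\tau}{T}\ge\mathbb E_t[\theta_{A^*}]-\frac1T-\frac{8\lambda}\eta.$$

For any other pilot its mean is nonnegative. Summing over periods, with $\hat\mu$ and $G$ denoting the quantities computed in period $t$, we obtain

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{8\lambda T}\eta+2+\mathbb E\sum_t(\hat\mu_{A_t}-\mu_{t,A_t})+\eta\,\mathbb E\sum_tG(A_t).\tag{3}$$

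### Step 4: No index is much too large

Condition on $\mathcal F_t$. Let $\varepsilon_t$ be the posterior probability that $\theta$ lies outside the box $\prod_aC_t(a)$, so that $\mathbb E[\varepsilon_t]\le K\varepsilon$. Project every sample onto the box, keeping its original level and optimal action. Except with probability $M\varepsilon_t$, this changes nothing. In this step we analyze the projected samples, and "with high probability" means outside an event of probability $O(\varepsilon)$.

Fix $a$, put $w=w_t(a)$, and let $\tilde\theta$ be the projection of $\theta$. By Hoeffding's inequality, with high probability,

$$|\hat\mu_a-\mu_{t,a}|\lesssim w\sqrt{L/M}+\varepsilon_t.\tag{4}$$

Condition on a pilot satisfying (4), fix $u\in U$, and put $Q=Q_t(u)$. We claim that, with high probability,

$$G_u(a)\lesssim\left(1+\frac{K}{MQ}\mathbf 1\{Q\ge1/M\}\right)v_t(Z_u;a)+\sqrt K\left(\frac{Lw^2}{M}+\varepsilon_t\right).\tag{5}$$

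Let $C_1$ be a large constant. If $mQ\le C_1\sqrt KL$, then $n\lesssim\sqrt KL$ with high probability. Since always $G_u(a)\le nw^2/m$, (5) follows.

Suppose instead that $mQ>C_1\sqrt KL$. By Chernoff's bound and Fact 2, with high probability $n\ge mQ/2$ and $n'\gtrsim\min\{n,n^2/K\}$. Let $\beta=n/n'$, and let $k\le\min\{K,n'\}$ be the number of groups with $N_j\ge2$. Then

$$\beta\lesssim1+\frac K{MQ}\lesssim\sqrt K,\qquad\beta\sqrt k\lesssim\sqrt K.\tag{6}$$

For the last inequality, use $\beta\lesssim1$ when $n\ge K$, and $\beta\sqrt k\le n/\sqrt{n'}$ when $n<K$.

Put $y_j=\mathbb E_t[\tilde\theta_a\mid Z_u=j]-\hat\mu_a$. For $i\in I_j$ write $X_a^i=y_j+\xi_i$, and let $S_j=\sum_{i\in I_j}\xi_i$. Expanding the products gives

$$G_u(a)=\frac\beta m\sum_{j:N_j\ge2}\left[N_jy_j^2+2y_jS_j+\frac{S_j^2-\sum_{i\in I_j}\xi_i^2}{N_j-1}\right].$$

Given the labels, the $\xi_i$ are independent, centered and bounded by $w$. Each of the following holds with high probability.

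- By Hoeffding's inequality, the middle terms sum to at most $Cw(L\sum_jN_jy_j^2)^{1/2}$, which is at most $\sum_jN_jy_j^2+C'Lw^2$.
- The last terms are independent and centered, with sub-exponential norms $O(w^2)$. By Fact 3 they sum to at most $Cw^2(\sqrt{kL}+L)$.
- Without conditioning on the labels, $\sum_{j\ge1}N_jy_j^2$ is a sum of $m$ iid variables in $[0,w^2]$. By Bernstein's inequality it is at most $2m\,\mathbb E_t[y_{Z_u}^2]+CLw^2$.

Finally, (4) and $\mathbb E_t[(\tilde\theta_a-\theta_a)^2]\le\varepsilon_t$ give

$$\mathbb E_t[y_{Z_u}^2]\lesssim v_t(Z_u;a)+\varepsilon_t+Lw^2/M.$$

Combining these estimates with (6) proves (5).

By a union bound, the pilot is good and (4) and (5) hold for the original samples, for all $a$ and $u\in U$, except with probability $M\varepsilon_t+O(KL\varepsilon)$. We always have $G(a)\le|U|\lesssim L$. The exceptional events and the terms in $\varepsilon_t$ therefore contribute $O(1)$ to each of the two sums in (3).

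### Step 5: Summing the information

By (4) and the Cauchy–Schwarz inequality, the first sum in (3) has mean at most $C(\sqrt{LDT/M}+1)$. The width terms in (5) contribute $O(\sqrt K\,DL^2/M)$ to the second sum.

Each $Z_u$ is a function of $(A^*,z)$, so $v_t(Z_u;a)\le v_t((A^*,z);a)$. That pair has entropy $O(L)$, and Fact 1 gives

$$\mathbb E\sum_t\sum_{u\in U}v_t(Z_u;A_t)\lesssim L^2.$$

The terms of (5) that carry the factor $K/(MQ)$ thus contribute $O(KL^2/M)$ when $Q\ge1/16$.

It remains to treat $1/M\le Q<1/16$. With a good pilot, such a threshold is not $z_0$. It is therefore some $u=u_s$, a multiple of $2^s$, and

$$\mathbb P_t(u-2^{s+1}<z<u)\ge\mathbb P_t(z_0\le z<u)\ge1/16.$$

For each $s$, each multiple $u$ of $2^s$, and each power of two $q\in[1/M,1/16]$, define the stopping time

$$t_0(s,u,q)=\inf\{t:\ Q_t(u)\le q,\ \ \mathbb P_t(u-2^{s+1}<z<u)\ge1/16\}.$$

Every remaining term with $q/2<Q_t(u)\le q$ occurs at or after this time. Moreover $H_{t_0}(Z_u)\le q\log(eK/q)\lesssim qL$. By Fact 1, these terms have expected total at most

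$$C\,\frac K{Mq}\cdot qL\cdot\mathbb P(t_0\le T).$$

The maximal inequality for nonnegative martingales gives $\mathbb P(t_0\le T)\le16\,\mathbb P(u-2^{s+1}<z<u)$. For fixed $s$, these intervals cover each point at most twice, so the sum over $u$ is at most 32. There are $O(L^2)$ pairs $(s,q)$, and the remaining terms contribute $O(KL^3/M)$ in all. Substitution into (3) completes the proof. ∎

## B Proof of Proposition 2

Write $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This quantity is jointly convex, at most 2, and at most the Kullback–Leibler divergence in either direction. We need a discrete form of a standard bound [17, Chapter V].

**Fact 4.** *Let $P$ and $Q$ be laws of a finite sequence of finite-valued variables. Let $h_t^2$ be the distance $h^2$ between their conditional laws at step $t$, and let $S=\mathbb E_P\sum_th_t^2$. Then $\mathrm{TV}(P,Q)\le7\sqrt S$.*

*Proof.* Let $1+\xi_t$ be the square root of the conditional likelihood ratio of $Q$ to $P$ at step $t$. Under $P$, $\xi_t$ has conditional mean $-h_t^2/2$ and conditional second moment at most $h_t^2$. Hence $\mathbb E_P|\sum_t\xi_t|\le\sqrt S+S/2$. We also have

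$$\Big(1-\prod_t(1+\xi_t)^2\Big)_+\le2\Big|\sum_t\xi_t\Big|+4\sum_t\xi_t^2.$$

This is immediate if some $\xi_t<-1/2$, and otherwise follows from $\log(1+x)\ge x-x^2$. Taking expectations gives $\mathrm{TV}\le2\sqrt S+5S$, which suffices because $\mathrm{TV}\le1$. ∎

Put $\ell=\log K$. Suppose first that $M>K^{3/2}$ or $\lambda>K/\ell$, so that $\Gamma\le\lambda\ell$. Let one of the first $k=\lfloor\lambda\rfloor$ actions, chosen uniformly, pay 1, and let all others pay 0. The ratio is at most $k$. At $T=\lfloor k/2\rfloor$, every policy has regret at least $T/2\gtrsim\sqrt{\lambda T}$, as required.

From now on, $M\le K^{3/2}$ and $\ell^3\le\lambda\le K/\ell$.

### Step 1: The construction

For small absolute constants $c_1,c_2$, set

$$n=\left\lfloor\frac{K-1}2\right\rfloor,\qquad\rho^2=\frac{2^{16}}\lambda,\qquad r=\frac{600\,\ell}{\rho^2},$$

$$\delta=\min\left\{\frac12,\ \frac{c_1\sqrt n}{\rho^2\ell^2M}\right\},\qquad T=\left\lceil\frac n\delta\right\rceil,\qquad B=\left\lfloor\frac{c_2n}{\ell^5}\right\rfloor.$$

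For large $K$ we have $\rho\le1/2$, $r\le n/2$ and $T\le K^2$. Also $T\lesssim K+\sqrt K M\ell^2/\lambda$, so $\Gamma T\lesssim K^2\ell^2$. It therefore suffices to prove a regret bound of order $B$.

Draw a matrix $W$ with $n$ independent rows. Row $W_i$ is uniform on $\{-1,1\}^n$ with probability $r/n$, in which case we call $i$ *informative*. Otherwise it is zero. Put $W_{i0}=0$.

Each $W$ defines a prior $p_W$ as follows. A variable $J$ equals 0 with probability $1-\delta$ and is otherwise uniform on $\{1,\dots,n\}$. Given $J$, the signs $\sigma_1,\dots,\sigma_n$ are independent with means $\rho W_{iJ}$. Rewards are deterministic given $(J,\sigma)$:

- the *safe action* pays $1/2$;
- *candidate* $j\in\{1,\dots,n\}$ pays $\mathbf 1\{J=j\}$;
- *probe* $i\in\{1,\dots,n\}$ pays $(1+\sigma_i)/8$.

A leftover action, if there is one, pays 0. We identify $\theta$ with $(J,\sigma)$ and $A^*$ with $J$.

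Let $\Theta_W$ contain every $(0,\sigma)$, together with every $(j,\sigma)$, $j\ge1$, such that

$$\langle\sigma,W_{\cdot j}\rangle\ge\rho r/2\qquad\text{and}\qquad\langle\sigma,W_{\cdot j'}\rangle\le\rho r/4\quad\text{for all }j'\ne j.\tag{7}$$

Call $W$ *good* if it has at most $2r$ informative rows and $p_W(\Theta_W^c)\le K^{-10}$.

Given $J=j$, and with $W$ random, each inner product in (7) is a sum of independent terms bounded by 1, with total variance at most $r$. The first has mean $\rho r$ and the others have mean 0. By Bernstein's inequality, each condition fails with probability at most $e^{-\rho^2r/48}\le K^{-12}$. A union bound, Markov's inequality and Chernoff's bound show that $W$ is good with probability $1-o(1)$.

### Step 2: For good $W$, the set $\Theta_W$ has ratio at most $\lambda$

Let $p$ be any distribution on $\Theta_W$. Put

$$\alpha_j=p(J=j),\qquad b=1-\alpha_0,\qquad a=\max_{j\ge1}\alpha_j,\qquad x=1-\max\{\alpha_0,a\}\le b.$$

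We show that some action has $v_p\ge2^{-14}\rho^2x$.

Suppose $a\ge b/2$. The likeliest candidate has $v_p=a(1-a)$. If $a\le\alpha_0$, then $a\le1/2$ and $x\le2a$. If $a>\alpha_0$, then $a\ge1/3$ and $x=1-a$. Either way $v_p\ge x/4$.

Suppose $a<b/2$. Let $s^j$ be $\mathbb E_p[\sigma\mid J=j]$ restricted to the informative coordinates. For distinct $j,j'\ge1$ of positive probability, (7) gives $\langle s^j-s^{j'},W_{\cdot j}\rangle\ge\rho r/4$. Hence $\|s^j-s^{j'}\|^2\ge\rho^2r/32$, and

$$\sum_{i\text{ informative}}v_p(\text{probe }i)\ge\frac1{64}\cdot\frac1{2b}\sum_{j,j'\ge1}\alpha_j\alpha_{j'}\|s^j-s^{j'}\|^2\ge2^{-13}\rho^2rb.$$

The last step uses $\sum_{j\ne j'}\alpha_j\alpha_{j'}\ge b^2-ab\ge b^2/2$. There are at most $2r$ informative probes, so one of them has the required value.

Now select that action with probability $x$, and otherwise select the action most likely to be optimal. Then $\Delta_p(\pi)\le2x$ and $v_p(\pi)\ge2^{-14}\rho^2x^2$, so $\Delta_p(\pi)^2\le\lambda v_p(\pi)$.

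### Step 3: One period's samples barely distinguish a probe

Until Step 6 we work with the unconditioned prior $p_W$. Consider $M$ posterior samples, with labels $J^1,\dots,J^M$. Let $X_i\in\{-1,1\}^M$ list their signs for probe $i$.

Given $W$, the history and the labels, the vectors $X_i$ are independent. If probe $i$ has been selected, $X_i$ is constant. If it has not, its entries are independent with means $\rho W_{iJ^1},\dots,\rho W_{iJ^M}$, and the joint law of the labels and the other vectors does not depend on $W_i$.

For an unselected probe with $W_i=0$, the vector $X_i$ is uniform. If instead we average over a uniform $W_i\in\{-1,1\}^n$, its density relative to the uniform law is

$$f(X_i)=\prod_{j\ge1:\,N_j\ge2}\frac{\cosh(\zeta S_j)}{(\cosh\zeta)^{N_j}},\qquad\tanh\zeta=\rho.$$

Here $N_j$ counts the samples with label $j$, and $S_j$ is the sum of their entries in $X_i$. We claim that if the posterior gives each $j\ge1$ probability at most $6\delta/n$, then

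$$\mathbb P(f(X_i)>e)\le K^{-4},\tag{8}$$

where the labels are random and $X_i$ has density $f$ given the labels.

Put $y=6\delta M/n$ and $V=\sum_{j\ge1:N_j\ge2}N_j^2$. By Chernoff's bound, $\max_{j\ge1}N_j\lesssim y+\ell$ except with probability $K^{-6}$. A union bound over disjoint pairs of samples shows that at least $k$ nonzero labels are repeated with probability at most $(ny^2)^k/k!$. So at most $C(ny^2+\ell)$ are repeated, except with probability $K^{-6}$. Treating $y\ge1$ and $y<1$ separately gives $V\lesssim\ell^2(ny^2+\ell)$, and hence

$$\zeta^4\ell^2V\lesssim c_1^2+\rho^4\ell^5.$$

Because $\lambda\ge\ell^3$, the right side is as small as we wish when $c_1$ is small and $K$ is large.

Fix such labels. From $s^2/2-s^4/12\le\log\cosh s\le s^2/2$ we get

$$\log f\le\frac{\zeta^2}2\sum_{j\ge1:N_j\ge2}(S_j^2-N_j)+\frac{\zeta^4V}{12}.$$

Under the uniform law, the summands are independent and centered, with sub-exponential norms $O(N_j)$. Fact 3 gives $\mathbb E_{\rm unif}[f^{1+6\ell}]\le2$. Consequently $\mathbb E_{\rm unif}[f\,\mathbf 1\{f>e\}]\le2K^{-6}$, which proves (8).

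### Step 4: A policy that explores little finds few informative probes

Fix an $M$-sample policy. For $j\ge1$ define

$$Y_{t,j}=\sum_{i:\ \text{probe }i\text{ selected before }t}\log(1+\rho W_{ij}\sigma_i).$$

Consider the following *null experiment*. Draw $W$, draw the true parameter from $p_W(\cdot\mid J=0)$, and supply the policy with samples from the posterior under $p_W$. Override the policy with the safe action forever once it has taken $B$ other actions, or once $\max_j|Y_{t,j}|>1$.

Before the override, each $j\ge1$ has posterior probability at most $e\delta/(n(1-\delta))\le6\delta/n$, so (8) applies.

Let $I_{t,i}$ be the mutual information between $X_i$ and $A_t$ conditional on the labels, computed at the realized $(W,\mathcal F_t)$. The $X_i$ are conditionally independent, so $\sum_iI_{t,i}$ is at most the entropy of $A_t$ at that $(W,\mathcal F_t)$. At most $(TK+1)^B$ action sequences are possible. Therefore

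$$\mathbb E\sum_{t,i}I_{t,i}\le H(A_1,\dots,A_T)\le4B\ell.\tag{9}$$

Fix $i$ and all other rows of $W$. We compare the experiments with $W_i=0$ and $W_i=w$, up to the moment probe $i$ is first selected. Until then, their reward laws and override rules are identical. They differ only in the conditional laws of the next action, which we denote by $\kappa_t^0$ and $\kappa_t^w$.

Given the history and labels, let $\phi(X_i)$ be the law of the action given $X_i$. This map does not depend on $W_i$. Let $\bar\phi$ be its average over uniform $X_i$. For uniform $w\in\{-1,1\}^n$, joint convexity and (8) give

$$\mathbb E_w\,h^2(\kappa_t^0,\kappa_t^w)\le\mathbb E_{\rm labels}\,\mathbb E_{\rm unif}\big[f(X_i)\,h^2(\bar\phi,\phi(X_i))\big]\le e\,I_{t,i}+2K^{-4},$$

where $I_{t,i}$ is evaluated at $W_i=0$.

Apply Fact 4 with $P$ the law under $W_i=0$, which does not depend on $w$. Then average over $w$ and the other rows using Jensen's inequality. Writing $E_i$ for the event that probe $i$ is selected, we obtain

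$$\mathbb P(E_i\mid W_i\ne0)\le\mathbb P(E_i\mid W_i=0)+7\Big(e\,\mathbb E\Big[\sum_tI_{t,i}\,\Big|\,W_i=0\Big]+2K^{-2}\Big)^{1/2}.$$

Since $\mathbb P(W_i=0)\ge1/2$, conditioning on this event at most doubles the mean of a nonnegative variable. Sum over $i$, using (9) and $\sum_i\mathbb P(E_i)\le B$. The expected number of distinct informative probes selected is at most

$$r\left(\frac{2B}n+7\sqrt{\frac{8eB\ell}n+2K^{-2}}\right)\lesssim\frac{\sqrt{c_2}}{\rho^2\ell}$$

for large $K$. Choose $c_2$ small. By Markov's inequality, this number is at most $k_0=1/(16\rho^2\ell)$ with probability at least $0.9$.

### Step 5: Regret is large

In the null experiment, every newly observed $\sigma_i$ is a fair sign given $W$ and the past. For each $j$, the sum of $\rho W_{ij}\sigma_i$ over the selected informative probes is thus a martingale with steps $\pm\rho$. By the maximal form of Hoeffding's inequality, it stays in $[-1/2,1/2]$ for its first $\lfloor k_0\rfloor$ steps except with probability $2K^{-2}$. Over those steps it differs from $Y_{t,j}$ by at most $k_0\rho^2\le1/2$.

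It follows that the event

$$E=\{|Y_{t,j}|\le1\text{ for all }j\text{ and all }t\le T+1\}$$

has probability at least $0.9-o(1)$. We may therefore fix a good $W$ with $\mathbb P(E\mid W)\ge3/4$.

On $E$, the policy is not overridden before its $B$-th non-safe action. Consider a history from $E$, stopped at that action or at the end of period $T$. There are two cases.

- *It contains $B$ non-safe actions.* Under $J=0$, which has prior probability at least $1/2$, this history incurs regret at least $B/4$.
- *It contains fewer.* Then it lasts $T$ periods and leaves at least $n/2$ candidates unselected. For each such $j$, its probability under $J=j$ is $e^{Y_{T+1,j}}\ge1/e$ times its probability under $J=0$. Under $J=j$ it incurs regret at least $T/2$.

Summing over these histories, the expected regret under $p_W$ is at least

$$\frac34\min\left\{\frac B8,\ \frac n2\cdot\frac\delta n\cdot\frac T{2e}\right\}=\frac{3B}{32}.$$

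### Step 6: Restricting the prior

Replace $p_W$ by $p_W(\cdot\mid\Theta_W)$. By Step 2, the resulting problem has ratio at most $\lambda$. Its posteriors are those of $p_W$ conditioned on $\Theta_W$.

Couple the two runs by using the same true parameter and the same samples until one of them falls outside $\Theta_W$. In the run under $p_W$, each of these $1+MT$ draws has marginal law $p_W$. The runs therefore differ with probability at most $(1+MT)K^{-10}$, and their expected regrets differ by at most $T(1+MT)K^{-10}=o(1)$. Under the restricted prior, the regret is at least

$$\frac B{16}\gtrsim\frac K{\ell^5}\gtrsim\frac{\sqrt{\Gamma T}}{\ell^6}.\qquad∎$$
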